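\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A short proof of strong convergence for a self-adaptive subgradient
extragradient method with conjugate gradient-type direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the strong convergence
theorem of Arzuka, Chaipunya and Kumam for pseudomonotone variational
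inequalities in Hilbert spaces. The original proof uses two hypotheses that
its statement omits: sequential weak continuity of the operator, and a
relation between two parameter sequences. We weaken the first and remove the
second. Finally, an example shows that the first cannot simply be deleted:
without some such hypothesis the statement is false in infinite dimensions.

\medskip
\noindent{\bf Keywords:} Halpern iteration; Pseudomonotone operators;
Subgradient extragradient method; Variational inequality.
\end{abstract}

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let
$B:H\to H$. The variational inequality problem (VIP) asks for $x^*\in C$ with
\begin{equation}\label{vip}
  \ip{B(x^*)}{x-x^*}\ge 0,\quad \forall x\in C.
\end{equation}
For monotone $L$-Lipschitz operators, the classical solver is the extragradient
method of Korpelevich \cite{Kor}, which projects onto $C$ twice per step.
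Censor, Gibali and Reich \cite{CGR} showed that a half-space suffices for the
second projection:
\begin{equation}\label{segm}
  \begin{cases}
    w_j=P_C(x_j-\lambda B(x_j)),\\
    T_j=\{s\in H:\ip{x_j-\lambda B(x_j)-w_j}{s-w_j}\le0\},\\
    y_j=P_{T_j}(x_j-\lambda B(w_j)),
  \end{cases}
\end{equation}
where $0<\lambda<1/L$ and $x_{j+1}=y_j$. These iterates converge weakly.
Kraikaew and Saejung \cite{KS} obtained strong convergence by using instead the
update of Halpern \cite{Hal},
\[
  x_{j+1}=\alpha_j\rho+(1-\alpha_j)y_j .
\]
Vuong \cite{Vuo} extended the extragradient method to pseudomonotone operators
that are sequentially weakly continuous. Strongly convergent self-adaptive
methods for this class appear in \cite{DMSV,TQ,THR}.

Arzuka, Chaipunya and Kumam \cite{ACK} added a conjugate gradient-type direction
to the self-adaptive Halpern form of \eqref{segm}. Their main result
\cite[Theorem~3.4]{ACK} asserts strong convergence to the solution nearest to
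$\rho$. Its proof explicitly invokes sequential weak continuity of $B$ on $C$,
and its last step needs $\Gamma_j/\alpha_j\to0$, where $\Gamma_j$ controls the
conjugate gradient term. Neither condition is among the listed assumptions.
We prove the theorem with no relation between $\Gamma_j$ and $\alpha_j$, and
with weak continuity replaced by the weaker condition $(A_5)$ below.
We do not prove it from the listed assumptions alone, because
\emph{that statement is false}; see Example~\ref{ex}.

The proofs of such theorems known to us have two laborious parts, and we shorten
both.
\begin{enumerate}[label=(\roman*)]
\item To show that a weak cluster point is a solution, \cite{ACK,DMSV,TQ}
follow \cite{Vuo}. They choose a null sequence of tolerances and a second
sequence of indices, set aside the zeros of $B$, and move a test point along the
vectors $B(\cdot)/\|B(\cdot)\|^2$. Lemma~\ref{ball} replaces this construction
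by one supremum over a fixed ball.
\item The distance to the solution need not decrease. This is handled in
\cite{DMSV} by the two-case argument of Maing\'e \cite{Mai}, in \cite{TQ} by the
subsequence lemma of Saejung and Yotkaew \cite{SY}, and in \cite{ACK} by that of
He and Yang \cite{HY}, together with Opial's lemma. Each proof derives two
recursions for the distance. We derive one and iterate it, using none of these
results.
\end{enumerate}

Several ingredients are not ours. Perturbing the test point is the idea of
\cite{Vuo}, and an alternative similar to Lemma~\ref{ball} occurs for
quasimonotone operators in \cite{LY}. Lemma~\ref{fejer} is the estimate of
\cite{CGR} with an error term. Our recursion has the form studied by Xu
\cite{Xu}. Placing the residual, divided by $\alpha_j$, in its forcing term is a
device that we recall from the literature on split feasibility problems.

Section~\ref{s2} collects definitions and proves two lemmas on pseudomonotone
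operators. Section~\ref{s3} states the algorithm and proves the theorem.
Section~\ref{s4} contains the counterexample, which the proof does not use, and
Section~\ref{s5} concludes.

\section{Preliminaries}\label{s2}

We write $S=VIP(B,C)$ for the solution set of \eqref{vip}, and
$\rightharpoonup$ for weak convergence.

\begin{definition}\label{def}
A mapping $B:H\to H$ is
\begin{enumerate}[label=(\roman*)]
\item \emph{monotone} if $\ip{B(y)-B(x)}{y-x}\ge0$ for all $x,y\in H$;
\item \emph{pseudomonotone} if $\ip{B(x)}{y-x}\ge0$ implies
$\ip{B(y)}{y-x}\ge0$ for all $x,y\in H$;
\item \emph{$L$-Lipschitz} if $\|B(x)-B(y)\|\le L\|x-y\|$ for all $x,y\in H$.
\end{enumerate}
\end{definition}

\begin{definition}
For a nonempty closed convex set $K\subset H$, the \emph{metric projection}
$P_K(x)$ is the point of $K$ nearest to $x$. The map $P_K$ is nonexpansive, and
$P_K(x)$ is the only $p\in K$ such that
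\begin{equation}\label{proj}
  \ip{x-p}{s-p}\le0,\quad\forall s\in K.
\end{equation}
\end{definition}

The first lemma is Minty's characterization of $S$; see \cite{CY}.

\begin{lemma}\label{minty}
If $B$ is continuous and pseudomonotone, then
\[
  S=\{p\in C:\ip{B(s)}{s-p}\ge0\ \text{for all }s\in C\}.
\]
In particular, $S$ is closed and convex.
\end{lemma}

\begin{proof}
Pseudomonotonicity gives the inclusion $\subset$. For the converse, replace $s$
by $p+t(s-p)$, divide by $t$, and let $t\downarrow0$.
\end{proof}

\begin{lemma}\label{ball}
Let $B$ be continuous and pseudomonotone. Suppose that $p_k\in C$,
$p_k\rightharpoonup p$, and $\limsup_k\ip{B(p_k)}{p_k-s}\le0$ for every
$s\in C$. Then $p\in S$ or $\|B(p_k)\|\to0$.
\end{lemma}

\begin{proof}
Since $C$ is weakly closed, $p\in C$. If $p\notin S$, Lemma~\ref{minty} gives
$s\in C$ with $\lim_k\ip{B(s)}{s-p_k}=\ip{B(s)}{s-p}<0$. As $B$ is continuous
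and $\{p_k\}$ is bounded, there are $\eta>0$ and $k_0$ such that
\[
  \ip{B(s')}{s'-p_k}<0\quad\text{whenever }\|s'-s\|\le\eta\text{ and }k\ge k_0.
\]
By pseudomonotonicity, $\ip{B(p_k)}{s'-p_k}<0$ for the same $s'$ and $k$. Taking
the supremum over $s'$ gives
\[
  \eta\|B(p_k)\|\le\ip{B(p_k)}{p_k-s},\quad k\ge k_0 .
\]
Hence $\|B(p_k)\|\to0$.
\end{proof}

\section{The Algorithm}\label{s3}

The conditions listed in \cite{ACK} are the following.

\begin{assumption}\label{as}\leavevmode
\begin{enumerate}[label=$(A_{\arabic*})$]
\item $C\subset H$ is nonempty, closed and convex.
\item $S\neq\emptyset$.
\item $B:H\to H$ is pseudomonotone and $L$-Lipschitz for some $L>0$.
\item $\mu\in(0,1)$; $\alpha_j\in(0,1)$, $\alpha_j\to0$ and
$\sum_j\alpha_j=\infty$; $\Gamma_j\ge0$ and $\sum_j\Gamma_j<\infty$.
\end{enumerate}
\end{assumption}

In place of the weak continuity used in \cite{ACK}, we ask only for the
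following.
\begin{enumerate}[label=$(A_5)$]
\item If $p_k\in C$, $p_k\rightharpoonup p$ and $\|B(p_k)\|\to0$, then $p\in S$.
\end{enumerate}
This holds if $B$ is sequentially weakly continuous on $C$, for then $B(p)=0$.
In particular it is automatic when $\dim H<\infty$. By Lemma~\ref{minty} it is
also automatic when $B$ is monotone, since then
$\ip{B(s)}{s-p_k}\ge\ip{B(p_k)}{s-p_k}\to0$.

\begin{algo}[\cite{ACK}]\label{alg}
Take $\lambda_0,\psi>0$, $x_0\in H$, $\rho\in C$ and $d_0=-B(x_0)$. For
$j=0,1,\dots$ perform the following steps.
\begin{description}
\item[Step 1.] Put $\Theta_j=\Gamma_j/\max\{\|d_j\|,\psi\}$ and
$d_{j+1}=-B(x_j)+\Theta_jd_j$.
\item[Step 2.] Put
\begin{align*}
  u_j&=x_j+\lambda_jd_{j+1}, & w_j&=P_C(u_j),\\
  v_j&=x_j-\lambda_jB(w_j),  & y_j&=P_{T_j}(v_j),
\end{align*}
where $T_j=\{s\in H:\ip{u_j-w_j}{s-w_j}\le0\}$.
\item[Step 3.] Put $x_{j+1}=\alpha_j\rho+(1-\alpha_j)y_j$ and
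\[
  \lambda_{j+1}=
  \begin{cases}
    \min\Big\{\dfrac{\mu\|w_j-x_j\|}{\|B(w_j)-B(x_j)\|},\,\lambda_j\Big\},
      &\text{if }B(w_j)\ne B(x_j),\\
    \lambda_j,&\text{otherwise.}
  \end{cases}
\]
\end{description}
\end{algo}

\begin{remark}
We have corrected three misprints in \cite{ACK}, each time adopting the form
used in the proofs there. The printed $T_j$ is defined circularly, with
$v_j,y_j$ in place of $u_j,w_j$ and the inequality reversed. The printed
definition of pseudomonotonicity has its signs reversed. The Lipschitz
inequality is printed for points of $C$ but applied at $x_j$, which need not lie
in $C$.
\end{remark}

By \eqref{proj}, we have $C\subset T_j$ and $w_j=P_{T_j}(u_j)$. For the rest of
this section Assumption~\ref{as} is in force, and we set
\[
  r_j=\|x_j-w_j\|,\qquad \nu=\frac{1+\mu}{2},\qquad
  \varepsilon_j=\frac{\lambda_0^2\Gamma_j^2}{1-\nu}.
\]
Note that $\sum_j\varepsilon_j<\infty$. The step size rule and the direction
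$d_j$ enter the analysis only through the next lemma.

\begin{lemma}\label{step}
We have $\inf_j\lambda_j>0$, and there is $N$ such that
$\|u_j-v_j\|\le\nu r_j+\lambda_0\Gamma_j$ for all $j\ge N$.
\end{lemma}

\begin{proof}
The sequence $\{\lambda_j\}$ is nonincreasing and bounded below by
$\min\{\lambda_0,\mu/L\}$, so $\mu\lambda_j/\lambda_{j+1}\to\mu<\nu$. Moreover,
\[
  \|u_j-v_j\|=\lambda_j\|B(w_j)-B(x_j)+\Theta_jd_j\|
  \le\frac{\mu\lambda_j}{\lambda_{j+1}}\,r_j+\lambda_0\Gamma_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{fejer}
For $z\in S$ and $j\ge N$,
\begin{equation}\label{key}
  \|y_j-z\|^2\le\|x_j-z\|^2-(1-\nu)r_j^2+\varepsilon_j .
\end{equation}
The sequences $\{x_j\}$, $\{y_j\}$ and $\{w_j\}$ are bounded.
\end{lemma}

\begin{proof}
We drop the index $j$. Use in turn \eqref{proj} with $z\in T$, the inequality
$\ip{B(w)}{w-z}\ge0$, and $y\in T$:
\[
  \ip{y-x}{y-z}\le\ip{v-x}{y-z}\le\ip{v-x}{y-w}
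  \le\ip{v-u}{y-w}+\ip{w-x}{y-w}.
\]
Since $\|y-x\|^2=r^2+\|y-w\|^2+2\ip{w-x}{y-w}$, it follows that
\begin{equation}\label{geom}
\begin{split}
  \|y-z\|^2-\|x-z\|^2&=2\ip{y-x}{y-z}-\|y-x\|^2\\
  &\le2\ip{v-u}{y-w}-\|y-w\|^2-r^2\le\|u-v\|^2-r^2 .
\end{split}
\end{equation}
Lemma~\ref{step} and convexity of the square give
$\|u-v\|^2\le\nu r^2+\varepsilon$, which proves \eqref{key}.

By convexity again,
$\|x_{j+1}-z\|^2\le\max\{\|\rho-z\|^2,\|x_j-z\|^2\}+\varepsilon_j$. As
$\sum_j\varepsilon_j<\infty$, the sequence $\{x_j\}$ is bounded. Then
\eqref{key} bounds $\{y_j\}$ and $\{r_j\}$, and hence $\{w_j\}$.
\end{proof}

We come to the main theorem.

\begin{theorem}\label{main}
Let Assumption~\ref{as} and $(A_5)$ hold. Then the sequence $\{x_j\}$ of
Algorithm~\ref{alg} converges strongly to $z=P_S(\rho)$.
\end{theorem}

\begin{proof}
Let $a_j=\|x_j-z\|^2$. Apply $\|b+c\|^2\le\|b\|^2+2\ip{c}{b+c}$ with
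$b=(1-\alpha_j)(y_j-z)$ and $c=\alpha_j(\rho-z)$. By
$(1-\alpha_j)^2\le1-\alpha_j$ and \eqref{key}, we get for $j\ge N$
\begin{equation}\label{rec}
  a_{j+1}\le(1-\alpha_j)a_j+\alpha_jV_j+\varepsilon_j,
\end{equation}
where
\[
  V_j=2\ip{\rho-z}{x_{j+1}-z}-(1-\nu)(1-\alpha_j)\frac{r_j^2}{\alpha_j}.
\]

Fix $\eta>0$. We claim that $V_j\le\eta$ for all large $j$. If not, pass to a
subsequence along which $V_j>\eta$ and $w_j\rightharpoonup p$; all limits in
this paragraph are taken along it. The first term of $V_j$ is bounded, so
$r_j^2=O(\alpha_j)$. Thus $r_j\to0$, and $u_j-v_j\to0$ by Lemma~\ref{step}. For
$s\in C\subset T_j$,
\[
  \lambda_j\ip{B(w_j)}{w_j-s}=\ip{x_j-v_j}{w_j-s}
  \le\ip{(x_j-w_j)+(u_j-v_j)}{w_j-s}\to0 .
\]
Since $\inf_j\lambda_j>0$, Lemma~\ref{ball} and $(A_5)$ give $p\in S$. As
$P_{T_j}$ is nonexpansive,
\[
  \|x_{j+1}-w_j\|\le\alpha_j\|\rho-y_j\|+\|v_j-u_j\|\to0,
\]
so $x_{j+1}\rightharpoonup p$. By \eqref{proj},
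$\eta\le2\ip{\rho-z}{p-z}\le0$. This contradiction proves the claim.

For large $m$ and $j\ge m$, \eqref{rec} now gives
$a_{j+1}-\eta\le(1-\alpha_j)(a_j-\eta)+\varepsilon_j$, and hence
\[
  a_{j+1}\le\eta+a_m\prod_{i=m}^{j}(1-\alpha_i)+\sum_{i\ge m}\varepsilon_i .
\]
The product tends to $0$ because $\sum_i\alpha_i=\infty$. Letting $j\to\infty$,
then $m\to\infty$, then $\eta\downarrow0$, we obtain $a_j\to0$.
\end{proof}

\begin{remark}
Of the sequence $\{\Gamma_j\}$ the proof needs only $\sum_j\Gamma_j^2<\infty$.
It applies $(A_5)$ only to subsequences of $\{w_j\}$. Conversely, if
$x_j\to z$, then $w_j\to z$ by \eqref{key}. So under Assumption~\ref{as} alone,
$x_j\to P_S(\rho)$ \emph{if and only if} the implication in $(A_5)$ holds for
the subsequences of $\{w_j\}$.
\end{remark}

\section{Example}\label{s4}

We now show that Assumption~\ref{as} alone does not imply even weak convergence
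to a solution. The operator is a skew linear map multiplied by a positive factor
$g$, which is very small at any function with a sizeable high-frequency part.
The weights $\alpha_j$ alternately let the iteration create such a part and pull
the iterate back towards $\rho$.

\begin{example}\label{ex}
Let $C=H=L^2([0,1];\mathbb C)$, with the real inner product
$\ip{x}{y}=\operatorname{Re}\int_0^1x\overline y$. Put
\[
  (Ax)(s)=-is\,x(s),\qquad (U_tx)(s)=e^{its}x(s),\qquad
  \rho\equiv1,\qquad\rho_t=U_t\rho .
\]
The map $A$ is injective, $\|A\|\le1$ and $\ip{Ax}{x}=0$. The $U_t$ form a group
of linear isometries, and for $t>0$
\[
  \|U_t-I\|\le t,\qquad\|U_t-I+tA\|\le t^2/2,\qquad
  |\ip{\rho}{\rho_t}|=|\sin t|/t\le1/t .
\]

\emph{The operator.} Let $\delta=1/40$ and
\[
  g(x)=\frac16\inf_{t\ge0}\Big(e^{-t}+\max\{\delta-\ip{x}{\rho_t},\,0\}\Big).
\]
This function is $\frac16$-Lipschitz. By the Riemann--Lebesgue lemma,
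$\ip{x}{\rho_t}\to0$ as $t\to\infty$, so $0<g(x)\le\delta/6$ for every $x$. Also,
\begin{equation}\label{small}
  \ip{x}{\rho_t}\ge\delta\ \text{ for some }t\ge n
  \quad\Longrightarrow\quad g(x)\le e^{-n}.
\end{equation}
Define $B(x)=g(Px)\,APx$, where $P$ is the projection onto the closed ball of
radius $2$ about $0$. Then $B$ is Lipschitz with constant
$2/6+\delta/6<1/2$. Each $B(x)$ is a positive multiple of $Ax$, and
$\ip{Ax}{y-x}=\ip{Ay}{y-x}$. Hence $B$ is pseudomonotone and $S=\{0\}$.

\emph{The iteration.} Take $\mu=1/2$, $\lambda_0=\psi=1$, $\Gamma_j=0$ and
$x_0=(4\rho+\rho_{50})/5$. Then $\lambda_j=1$, $T_j=H$ and $y_j=v_j$. (The
printed $T_j$ of \cite{ACK} contains $v_j$, so it gives the same iterates.)
Inequality \eqref{geom} does not involve the weights, and
$\|u_j-v_j\|\le r_j/2$, so $\|y_j\|\le\|x_j\|$. Thus $\|x_j\|\le1$ for all $j$,
however the $\alpha_j\in(0,1)$ are chosen.

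Write $g_j=g(x_j)$ and $h_j=g(w_j)$; both are determined by $x_j$. We have
$w_j=x_j-g_jAx_j$, $y_j=x_j-h_jAw_j$ and $h_j\le\frac76g_j$. Therefore
\begin{equation}\label{one}
  \|y_j-x_j\|\le2g_j,\qquad
  \|y_j-U_{h_j}x_j\|\le g_jh_j+h_j^2/2\le2g_jh_j .
\end{equation}

Call $x$ \emph{$n$-good} if $\ip{x}{\rho}\ge1/2$ and
$\ip{x}{\rho_t}\ge2\delta$ for some $t\ge n$. The point $x_0$ is $50$-good.
Suppose that $x_m$ is $n$-good, where $n\ge50$, and fix a corresponding $t$. In
two phases we choose finitely many further weights that lead to an $(n+1)$-good
iterate. Note that $4(n+2)e^{-n}\le\delta$.

\emph{First phase.} Put $\tau_j=h_m+\dots+h_{j-1}$, with $\tau_m=0$. Choose
$\alpha_j=g_jh_j$ for $j=m,m+1,\dots$ as long as $\tau_j<n+1$. Since
$\|x_{j+1}-y_j\|\le2\alpha_j$, \eqref{one} gives
\begin{equation}\label{drift}
  \|x_{j+1}-U_{h_j}x_j\|\le4g_jh_j .
\end{equation}
In particular $\|x_{j+1}-x_j\|\le2h_j$. If the phase never ended, then
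$\sum_jh_j<\infty$, so $\{x_j\}$ and $\{w_j\}$ would converge. Then $h_j$ would
tend to a positive value of $g$, a contradiction. So the phase ends at an index
$l$ with $\tau:=\tau_l\in[n+1,n+2]$.

By induction,
\[
  \|x_j-U_{\tau_j}x_m\|\le4e^{-n}\tau_j\le\delta,\qquad m\le j\le l .
\]
Indeed, this bound at $j<l$ gives
$\ip{x_j}{\rho_{t+\tau_j}}\ge\ip{x_m}{\rho_t}-\delta\ge\delta$. Then
$g_j\le e^{-n}$ by \eqref{small}, and \eqref{drift} gives the bound at $j+1$.
Taking $j=l$, we obtain
$\ip{x_l}{\rho_\tau}\ge\ip{x_m}{\rho}-\delta\ge19\delta$.

\emph{Second phase.} Choose $\alpha_j=1-5^{-1/n}$ for $l\le j<l+n$. For
$0\le k\le n$ put $q_k=(1-5^{-k/n})\rho+5^{-k/n}x_l$. Then
\[
  \ip{q_k}{\rho_\tau}\ge\frac{19\delta}{5}-\frac1{50}=3\delta,
\]
and $x_{l+k+1}-q_{k+1}=5^{-1/n}(y_{l+k}-q_k)$ for $k<n$. By induction,
\[
  \|x_{l+k}-q_k\|\le2ke^{-n}\le\delta,\qquad0\le k\le n .
\]
Indeed, this bound at $k<n$ gives $\ip{x_{l+k}}{\rho_\tau}\ge2\delta$. Then
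$\|y_{l+k}-x_{l+k}\|\le2e^{-n}$ by \eqref{small} and \eqref{one}, which gives
the bound at $k+1$. Taking $k=n$, we obtain
\[
  \ip{x_{l+n}}{\rho_\tau}\ge2\delta,\qquad
  \ip{x_{l+n}}{\rho}\ge\frac45-\frac15-\delta\ge\frac12 .
\]
Thus $x_{l+n}$ is $(n+1)$-good.

\emph{Failure of convergence.} Repeat the two phases for $n=50,51,\dots$. The
weights of stage $n$ lie in $(0,1)$ and are at most
$\max\{e^{-n},1-5^{-1/n}\}$, so $\alpha_j\to0$. Their sum is at least
$n(1-5^{-1/n})\ge4/5$, so $\sum_j\alpha_j=\infty$. Hence Assumption~\ref{as}
holds. Yet $\ip{x_j}{\rho}\ge1/2$ for infinitely many $j$, so $\{x_j\}$ does not
converge, even weakly, to the only solution $0$. \qed
\end{example}

\section{Conclusion}\label{s5}

Strong convergence of the method of \cite{ACK} follows from a supremum over a
ball, one projection estimate and one scalar recursion. The conjugate gradient
term acts as a square-summable error, so its size need not be tied to the Halpern
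weights. The assumptions listed in \cite{ACK} suffice in finite dimensions and
for monotone operators. In general they do not, and condition $(A_5)$, which is
weaker than the weak continuity used in the original proof, closes the gap.

\begin{thebibliography}{99}

\bibitem{ACK} I.~Arzuka, P.~Chaipunya, and P.~Kumam.
A self-adaptive subgradient extragradient method with conjugate gradient-type
direction for pseudomonotone variational inequalities. arXiv:2505.03614, 2025.

\bibitem{CGR} Y.~Censor, A.~Gibali, and S.~Reich.
The subgradient extragradient method for solving variational inequalities in
Hilbert space. \emph{J. Optim. Theory Appl.}, 148:318--335, 2011.

\bibitem{CY} R.~W. Cottle and J.~C. Yao.
Pseudo-monotone complementarity problems in Hilbert space.
\emph{J. Optim. Theory Appl.}, 75:281--295, 1992.

\bibitem{DMSV} B.~Duvocelle, D.~Meier, M.~Staudigl, and P.~T. Vuong.
Strong convergence of forward-backward-forward methods for pseudo-monotone
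variational inequalities with applications to dynamic user equilibrium in
traffic networks. arXiv:1908.07211, 2019.

\bibitem{Hal} B.~Halpern.
Fixed points of nonexpanding maps.
\emph{Bull. Amer. Math. Soc.}, 73:957--961, 1967.

\bibitem{HY} S.~He and C.~Yang.
Solving the variational inequality problem defined on intersection of finite
level sets. \emph{Abstr. Appl. Anal.}, 2013:942315, 2013.

\bibitem{Kor} G.~M. Korpelevich.
The extragradient method for finding saddle points and other problems.
\emph{Matecon}, 12:747--756, 1976.

\bibitem{KS} R.~Kraikaew and S.~Saejung.
Strong convergence of the Halpern subgradient extragradient method for solving
variational inequalities in Hilbert spaces.
\emph{J. Optim. Theory Appl.}, 163:399--412, 2014.

\bibitem{LY} H.~Liu and J.~Yang.
Weak convergence of iterative methods for solving quasimonotone variational
inequalities. \emph{Comput. Optim. Appl.}, 77:491--508, 2020.

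\bibitem{Mai} P.-E. Maing\'e.
Strong convergence of projected subgradient methods for nonsmooth and
nonstrictly convex minimization. \emph{Set-Valued Anal.}, 16:899--912, 2008.

\bibitem{SY} S.~Saejung and P.~Yotkaew.
Approximation of zeros of inverse strongly monotone operators in Banach spaces.
\emph{Nonlinear Anal.}, 75:742--750, 2012.

\bibitem{TQ} B.~Tan and X.~Qin.
Strong convergence of an inertial Tseng's extragradient algorithm for
pseudomonotone variational inequalities with applications to optimal control
problems. arXiv:2007.11761, 2020.

\bibitem{THR} D.~V. Thong, D.~V. Hieu, and T.~M. Rassias.
Self adaptive inertial subgradient extragradient algorithms for solving
pseudomonotone variational inequality problems.
\emph{Optim. Lett.}, 14:115--144, 2020.

\bibitem{Vuo} P.~T. Vuong.
On the weak convergence of the extragradient method for solving pseudo-monotone
variational inequalities. \emph{J. Optim. Theory Appl.}, 176:399--409, 2018.

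\bibitem{Xu} H.-K. Xu.
Iterative algorithms for nonlinear operators.
\emph{J. London Math. Soc.}, 66:240--256, 2002.

\end{thebibliography}
\end{document}
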